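# Global Regulation and Stiffness Assignment for the LuGre Model of Layer Jamming-based Continuum Robots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Layer jamming stiffens a continuum robot through friction, and the same friction can hold the robot away from its set point. Fan, Yi and Liu model such a robot by $n$ joints with LuGre friction and one effective tendon input. They state that an energy-shaping law makes any configuration with equal joint angles globally asymptotically stable. However, their closed loop has a continuum of equilibria, and no time-invariant feedback with a locally Lipschitz closed loop is asymptotically stabilizing. This paper constructs a periodic sampled feedback that achieves global asymptotic stability and the intended small-signal stiffness, with the same hypotheses and measurements. If the linearized model is known and the inertia satisfies a separation condition, a pulsed version converges exponentially from every initial state, with an overshoot of the order of the square root of a small initial error. At constant pressure this order is optimal, and the condition is necessary to attain it. The condition holds for planar serial chains at all but finitely many target angles per revolution. One bit of information on the friction state per period also gives the exact static stiffness, which joint measurements alone cannot combine with global convergence.

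## I. Introduction

### A. Background and Related Work

A continuum robot needs compliance to move through clutter and rigidity to carry a load. Layer jamming (LJ) offers both: a vacuum presses overlapping sheets together, and the resulting friction stiffens the body [3], [4]. Building on the jamming-free model in [2], Fan, Yi and Liu [1] describe this mechanism by a pressure-dependent LuGre element [5] in each joint of a tendon-driven chain.

Their main result [1, Proposition 3] asserts that energy shaping with damping injection renders a desired homogeneous configuration globally asymptotically stable (GAS), with a stiffness set by the pressure. The stability assertion does not hold. Shape locking, which [1, Proposition 1] describes in open loop, survives the feedback (Section III-A). A related fact is known for hysteretic oscillators with one degree of freedom, which converge to a continuum of rest states [7], [8].

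The difficulty is that one input must overcome friction in $n$ joints, and the closest results do not cover this situation. The global shape regulators for underactuated soft robots in [9] assume viscous damping. The design in [10] treats LuGre friction that enters through the input matrix. Global stability of PID control under Coulomb friction is proved in [11] for a directly actuated mass, and the pulse schemes in [12], [13] act on a single frictional or hysteretic element.

We therefore consider two problems at constant pressure.

- **P1** *Global regulation:* Stabilize all joint angles, momenta and friction states with the single input, exponentially when possible.
- **P2** *Stiffness assignment:* Retain the pressure-dependent stiffness while doing so.

Several ingredients of our design are known. Dither is a classical remedy for friction [14], and the drift of the LuGre model under small oscillations is documented in [15]. Periodically updated maneuvers with fractional-power amplitudes come from nonholonomic stabilization [16], [17]. Coron and Rivas [18] use quadratic terms in this way to stabilize linearly uncontrollable directions. We parameterize the maneuvers as in flatness-based planning [19]. The new steps are a global lower bound on the dissipation caused by one dither signal, and a linear independence theorem for the $n$ nonsmooth drift functionals.

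### B. Contributions

Under the plant hypotheses of [1], we prove the following.

1. **Global stability.** For every $n$ and every admissible inertia, a periodic feedback makes the homogeneous target GAS in $\mathbb R^{3n}$. It uses only joint measurements and has the small-signal stiffness computed in [1].
2. **Exponential convergence.** Suppose that the rows of $[\mathbf 1_n,M_\star\mathbf 1_n,\dots,M_\star^{n-1}\mathbf 1_n]$ are distinct, where $M_\star$ is the inertia at the target. Adding model-based pulses gives the error bound $|\chi(t)|\le L|\chi(0)|^{1/2}e^{-\lambda t}$, with $L$ uniform on bounded sets. The exponent $1/2$ is optimal, and every exponent above $1/3$ requires the row condition.
3. **Static stiffness.** A binary test involving the friction state gives either controller the exact static stiffness. Some information beyond joint measurements is necessary for this.
4. **Nonhomogeneous shapes.** Under the row condition, a model-based input brings the robot asymptotically to rest at any configuration in an $n$-dimensional neighborhood of the target.

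### C. Paper Organization and Notation

*Organization.* Section II recalls the model and derives two estimates. Section III studies three frictional phenomena, on which the controller of Section IV is built. Section V checks the inertia condition for serial chains, and Section VI concludes.

*Notation.* The all-ones vector and matrix are $\mathbf 1_n$ and $\mathbf 1_{n\times n}$. We write $x_\Sigma:=\mathbf 1_n^\top x$, $\partial:=d/dt$, and $|\cdot|$ for the Euclidean norm. The letter $C$ denotes positive constants that may change between occurrences. Unless stated otherwise, they depend only on the plant, the target, the pressure, the gains $\gamma,k_{\tt D}$ and the fixed pulse shapes.

## II. Dynamic Modeling

### A. Model and Assumptions

The model of [1] is

$$
\begin{aligned}
\dot q&=v:=M^{-1}(q)p,\\
\dot p&=h(q,v)-\nabla U(q)-\phi\,(\sigma_0z+\sigma_1\dot z+\sigma_2v)+g(q)\mathbf 1_n\tau_1+\tau_{\tt ext},\\
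\dot z_i&=v_i-\ell(v_i)z_i,\qquad i=1,\dots,n.
\end{aligned}\tag{1}
$$

Here $q,p,z\in\mathbb R^n$ are the joint angles, momenta and bristle deflections, and $\tau_{\tt ext}$ is an external load. The remaining functions are $h_i=\frac12v^\top\frac{\partial M}{\partial q_i}v$ and

$$
\begin{gathered}
U(q)=\alpha_1(1-\cos q_\Sigma)+\tfrac12\alpha_2|q|^2,\qquad \ell(s)=\frac{\sigma_0|s|}{\rho(s)},\\
\rho(s)=\mu_C+(\mu_S-\mu_C)e^{-|s/v_s|^{\sigma_3}}.
\end{gathered}\tag{2}
$$

This is the standard LuGre form used in the proofs of [1]. As in that paper, the tension difference $\tau_1$ is a real input without a sign constraint, and the second transformed input is zero. The coefficients $\phi$ and $\alpha_2$ depend on the vacuum pressure.

The following hypotheses are in force throughout.

**Assumption 1.**

- (a) $M$ is symmetric and $C^2$, with $\underline mI_n\preceq M(q)\preceq\overline mI_n$ and $\underline m>0$. The function $g$ is $C^1$ and bounded away from zero.
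- (b) The pressure is constant, with $\phi>0$ and $\alpha_2>0$.
- (c) We have $\sigma_0,\sigma_3,v_s>0$, $\sigma_1\ge0$, $0<\mu_C\le\mu_S$, and the passivity constraint [6]

$$\sigma_2>\sigma_1(\mu_S-\mu_C)/\mu_C.\tag{3}$$

Since $s\rho'(s)$ is bounded, $\ell$ is globally Lipschitz. With $\ell_0:=\sigma_0/\mu_S$,

$$\ell_0|s|\le\ell(s)\le\frac{\sigma_0}{\mu_C}|s|,\qquad \ell(s)=\ell_0|s|+o(|s|)\quad(s\to0).\tag{4}$$

### B. Error Dynamics

Fix a homogeneous target $q_\star=\theta_\star\mathbf 1_n$ and define

$$x:=q-q_\star,\quad \chi:=\operatorname{col}(x,p,z),\quad \zeta:=x-z,\quad \kappa:=\sigma_0\phi,\quad M_\star:=M(q_\star).$$

We call $\zeta$ the *slip*. For gains $\gamma,k_{\tt D}\ge0$, introduce a new scalar input $\nu$ by

$$\tau_1=\frac1{g(q)}\big[\alpha_1\sin q_\Sigma+\alpha_2\theta_\star-\gamma x_\Sigma-k_{\tt D}v_\Sigma+\nu\big].\tag{5}$$

For $\nu=0$ this is the law of [1] with two changes. The damping gain is normalized, and $\sin x_\Sigma$ is replaced by $x_\Sigma$, so that the shaped potential is convex for every $\gamma$. Put

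$$A:=\alpha_2I_n+\gamma\mathbf 1_{n\times n},\quad B:=\phi(\sigma_1+\sigma_2)I_n+k_{\tt D}\mathbf 1_{n\times n},\quad K:=A+\kappa I_n.\tag{6}$$

These matrices are positive definite, and $K$ is the stiffness in [1, Proposition 3]. The dynamics become

$$
\begin{aligned}
\dot x&=v,\qquad \dot\zeta_i=\ell(v_i)z_i,\\
\dot p&=-Kx-Bv+\kappa\zeta+\phi\sigma_1\dot\zeta+h+\mathbf 1_n\nu+\tau_{\tt ext}.
\end{aligned}\tag{7}
$$

Separating the linear part gives

$$\dot\chi=F\chi+G_0(\mathbf 1_n\nu+\tau_{\tt ext})+\mathcal R(\chi),\qquad
F=\begin{bmatrix}0&M_\star^{-1}&0\\-A&-BM_\star^{-1}&-\kappa I_n\\0&M_\star^{-1}&0\end{bmatrix},\tag{8}$$

where $G_0=\operatorname{col}(0,I_n,0)$ and $|\mathcal R(\chi)|\le C|\chi||p|$ for $|\chi|\le1$. For a constant load, possibly zero, define

$$\xi:=\operatorname{col}(\xi_1,p),\quad \xi_1:=x-K^{-1}(\kappa\zeta+\tau_{\tt ext}),\quad F_0:=\begin{bmatrix}0&M_\star^{-1}\\-K&-BM_\star^{-1}\end{bmatrix}.\tag{9}$$

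The matrix $F_0$ is Hurwitz because $M_\star,B,K\succ0$. In the unloaded coordinates $(\xi,\zeta)$, the matrix $F$ becomes $\operatorname{diag}(F_0,0)$. Hence $e^{Ft}$ is bounded for $t\ge0$.

We also need the polynomials

$$\mathcal L_q(s):=M(q)s^2+Bs+K,\qquad P_q:=\det\mathcal L_q,\qquad N_q:=\operatorname{adj}(\mathcal L_q)\mathbf 1_n.\tag{10}$$

They satisfy

$$\mathcal L_qN_q=P_q\mathbf 1_n,\qquad \deg N_{q,i}\le2n-2,\qquad N_q(0)=\frac{\det K}{\alpha_2+\kappa+n\gamma}\mathbf 1_n.\tag{11}$$

### C. Dissipation and Free Motion

The shaped energy is

$$H:=\tfrac12p^\top M^{-1}(q)p+\tfrac12x^\top Ax+\tfrac12\kappa|z|^2.$$

Constraint (3) yields dissipation when $|z_i|\le\mu_S/\sigma_0$. To cover all initial states, we set

$$V:=(\sqrt H+c_0\Delta)^2,\qquad \Delta:=\sum_i\Delta_i,\qquad \Delta_i:=\max\{0,|z_i|-\mu_S/\sigma_0\},$$

with $c_0:=\phi\sigma_1/\sqrt{2\underline m}$. Then $V$ is locally Lipschitz, equals $H$ near the origin, and satisfies $C^{-1}|\chi|^2\le V\le C|\chi|^2$.

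**Lemma 1.** *There are $c_1,c_2>0$ such that, for $\tau_{\tt ext}=0$ and locally bounded measurable $\nu$, solutions exist for all $t\ge0$ and satisfy almost everywhere*

$$\dot V\le-c_1\mathcal D+c_2\nu^2,\qquad \mathcal D:=|v|^2+\sum_i|v_i|z_i^2.\tag{12}$$

*Proof.* Differentiation gives

$$\dot H=\nu v_\Sigma-k_{\tt D}v_\Sigma^2-\sum_i\big[\kappa\ell(v_i)z_i^2+\phi\sigma_2v_i^2+\phi\sigma_1v_i\dot z_i\big].$$

Where $\Delta_i=0$, we have $\dot\Delta_i=0$ almost everywhere, and $v_i\dot z_i\ge-v_i^2(\mu_S-\mu_C)/\mu_C$.

Where $\Delta_i>0$, we have $\partial|z_i|\le|v_i|(1-\ell_0|z_i|)\le0$, so $\dot\Delta_i=-|\dot z_i|$. Since $\phi\sigma_1|v_i|\le2c_0\sqrt H$, it follows that $-\phi\sigma_1v_i\dot z_i+2c_0\sqrt H\dot\Delta_i\le0$.

By (3), (4) and Young's inequality,

$$\dot H+2c_0\sqrt H\,\dot\Delta\le-c_1\mathcal D+C\nu^2.$$

The derivative $\dot V$ equals the left side times $1+c_0\Delta/\sqrt H$, a factor read as $1$ at the origin. This factor lies in $[1,C]$, which proves (12) and excludes finite escape. ∎

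**Lemma 2.** *There is $\lambda_0>0$ with the following property. If $\nu=0$, the load is constant, and $r:=|\chi(0)|+|\tau_{\tt ext}|$ is sufficiently small, then for all $t\ge0$*

$$|\chi(t)|\le Cr,\qquad |\xi(t)|\le C|\xi(0)|e^{-\lambda_0t},\qquad |\dot\zeta(t)|\le Cr|\xi(0)|e^{-\lambda_0t}.\tag{13}$$

*In particular, the state converges to a rest state, and $|\zeta(t)-\zeta(0)|\le Cr^2$.*

*Proof.* For $|\chi|\le1$, (7)–(9) give $\dot\xi=F_0\xi+O(|\chi||\xi|)$ and $|\dot\zeta|\le C|\chi||\xi|$. A quadratic Lyapunov function for $F_0$ yields the estimate for $\xi$ as long as $\chi$ remains in a fixed small ball.

During that time $|\chi|\le C(r+|\zeta|)$, so $|\dot\zeta|\le Cre^{-\lambda_0t}(r+|\zeta|)$. Gronwall's inequality gives $|\zeta|\le Cr$, and thus $|\chi|\le Cr$. For small $r$ the ball is never left, and (13) follows. ∎

## III. Key Phenomena in the Controlled Robot

Except in Proposition 1(c), the load is zero in this section.

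### A. Phenomenon 1: Shape Locking under Feedback

We begin with three restrictions on any solution of P1 and P2.

**Proposition 1.**

- *(a) Under the law of [1, Proposition 3], every $\bar q$ is the configuration of an equilibrium. These equilibria accumulate at the target, which is therefore not even locally attractive.*
- *(b) No time-invariant finite-dimensional feedback with a locally Lipschitz closed-loop vector field has an asymptotically stable equilibrium. This remains true if the feedback is dynamic, measures $z$ and varies the pressure.*
- *(c) Consider any tension controller whose only plant measurements are $q$ and $v$. If the closed loop under some constant load has a solution with $q\equiv\bar q\ne q_\star$, then so does the unloaded closed loop.*

*Proof.* (a) At $v=0$, that law gives $\dot q=\dot z=0$ and $\dot p=-\alpha_2x-\gamma\sin(x_\Sigma)\mathbf 1_n-\kappa z$. With $\bar x=\bar q-q_\star$, an equilibrium is obtained by taking

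$$\bar z=-\kappa^{-1}\big[\alpha_2\bar x+\gamma\sin(\bar x_\Sigma)\mathbf 1_n\big].$$

This value tends to zero with $\bar x$.

(b) Brockett's condition states that the image of a locally Lipschitz vector field with an asymptotically stable equilibrium contains a neighborhood of zero [20], [21]. In (1), $\dot q=0$ implies $\dot z=0$, so the condition fails.

(c) Along such a solution $z$ is constant. Remove the load and replace $z$ by $z-\tau_{\tt ext}/\kappa$. Equations (1) still hold with the same measurements, controller trajectory and input. ∎

**Remark 1.** The proof in [1] uses positive definiteness of a damping matrix whose $z$-block vanishes at $v=0$. The resulting error need not be small relative to the initial one. By Lemma 2, under (5) with $\nu=0$, a robot released with $p(0)=z(0)=0$ stops at $x=\kappa K^{-1}x(0)+O(|x(0)|^2)$.

### B. Phenomenon 2: Relaxation by a Single Dither

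A dither of amplitude $a$ supplies at most $O(a^2)$ in (12). We show that, away from the target, it causes dissipation of a larger order. Define

$$d(t):=\frac1n\sum_{m=1}^n\sin(2\pi mt)\quad(0\le t\le1),\qquad d(t):=0\quad(t>1),\tag{14}$$

and

$$W(\chi):=\min\{1,\ |p|^2+|Ax+\kappa z|^2\},\qquad D:=\int_0^1\mathcal D\,dt.$$

**Proposition 2.** *There is a continuous nondecreasing $\Gamma:[0,\infty)\to[1,\infty)$ such that the following hold from every initial state.*

- *(a) If $|\nu|\le\bar\nu$ on $[0,1]$, then $W(\chi(0))\le\Gamma(|x(0)|)(D+\bar\nu^2)$.*
- *(b) If $\nu=ad$ with $0\le a\le1$, then $\min\{a|x(0)|^2,a^{4/3}\}\le\Gamma(|x(0)|)(D+a^2)$.*

*Proof.* It suffices to find, for each $R$, a constant valid for $|x(0)|\le R$. In this proof $C$ may depend on $R$, and integrals are over $[0,1]$. Both left sides are at most one, so we may assume $D\le1$. The Cauchy–Schwarz inequality gives

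$$\int|v|\le D^{1/2},\qquad \int|\dot\zeta|\le C\sum_j\Big(\int|v_j|\Big)^{1/2}\Big(\int|v_j|z_j^2\Big)^{1/2}\le CD^{3/4}.\tag{15}$$

Thus $x$, $\zeta$ and $z$ vary by at most $CD^{1/2}$. In particular, $q$ stays in a compact set determined by $R$, and $\int|h|\le CD$.

(a) Let $f:=Ax(0)+\kappa z(0)=Kx(0)-\kappa\zeta(0)$. Integrating (7) gives $|p(t)-p(0)+tf|\le C(D^{1/2}+\bar\nu)$. Moreover, $\int|p|\le\overline mD^{1/2}$. The expression $\int|p(0)-tf|\,dt$ is a norm of $(p(0),f)$, so

$$|p(0)|+|f|\le C(D^{1/2}+\bar\nu).\tag{16}$$

(b) We first bound the motion of each joint from below. Put $q_0:=q(0)$ and

$$r_1:=(M(q)-M(q_0))v,\qquad r_2:=\phi\sigma_1\dot\zeta+h.$$

Both have $L^1$ norm at most $CD^{3/4}$. Differentiating (7) in the sense of distributions on $(0,1)$ gives

$$\mathcal L_{q_0}(\partial)v=a\mathbf 1_n\dot d+\kappa\dot\zeta+\partial r_2-\partial^2r_1.$$

Apply the $i$th row of $\operatorname{adj}\mathcal L_{q_0}(\partial)$. With $\psi_i:=N_{q_0,i}(\partial)\dot d$, we obtain

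$$a\psi_i=P_{q_0}(\partial)v_i-\big[\operatorname{adj}\mathcal L_{q_0}(\partial)(\kappa\dot\zeta+\partial r_2-\partial^2r_1)\big]_i.\tag{17}$$

By (11), $N_{q_0,i}$ is nonzero and cannot vanish at all $2n$ points $\pm2\pi m\sqrt{-1}$, $1\le m\le n$. Hence $\psi_i$ is a nonzero trigonometric polynomial whose coefficients are continuous in $q_0$.

Fix a nonzero $\eta\in C_c^\infty(0,1)$ with $\eta\ge0$. By compactness, $\int\eta\psi_i^2\ge1/C$ for $|q_0-q_\star|\le R$. Test (17) against $\eta\psi_i$ and move all derivatives onto this test function. The result is

$$a\le C\Big(\int|v_i|+D^{3/4}\Big)\qquad\text{for every }i.\tag{18}$$

Choose $i$ maximizing $|z_i(0)|$. Then $|z(0)|^2\le2nz_i(t)^2+CD$ on $[0,1]$, and therefore $|z(0)|^2\int|v_i|\le CD$.

If $\int|v_i|\le D^{3/4}$, then (18) gives $a^{4/3}\le CD$. Otherwise it gives $a|z(0)|^2\le CD$. In that case, (16) implies $|x(0)|^2\le C(|z(0)|^2+D+a^2)$, so $a|x(0)|^2\le C(D+a^2)$. ∎

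Let $c_3:=c_1+c_2$. For $\nu=ad$ with $0\le a\le1$ and any $T\ge1$, adding (a) and (b) and using (12) yields

$$V(T)-V(0)\le-\frac{c_1\big[W(\chi(0))+\min\{a|x(0)|^2,a^{4/3}\}\big]}{2\Gamma(|x(0)|)}+c_3a^2.\tag{19}$$

### C. Phenomenon 3: Selective Ratcheting

A small asymmetric excursion leaves a slip that is quadratic in its amplitude. If inertia distinguishes the joints, one input can prescribe the leading terms of all $n$ slips independently.

**Definition 1** (*Separating inertia*). The matrix $M_\star$ is *separating* if the rows of

$$\mathcal C:=[\mathbf 1_n,\ M_\star\mathbf 1_n,\ \dots,\ M_\star^{n-1}\mathbf 1_n]$$

are pairwise distinct.

Invertibility of $\mathcal C$ is not required. For example, distinct row sums of $M_\star$ suffice.

**Proposition 3.** *Let $M_\star$ be separating. There are smooth signals $w_b$, $b\in\mathbb R^n$, supported in $[0,n]$ and continuous in $b$ in the supremum norm, with $|w_b|\le C|b|^{1/2}$. Under $\nu=w_b$, as $r:=|\chi(0)|+|b|\to0$,*

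$$|\chi(n)|\le Cr,\qquad \zeta(n)=\zeta(0)+b+o(r).\tag{20}$$

*Proof.* Write $\mathcal L,P,N$ for (10) at $q_\star$.

*Step 1: The polynomials $N_i$ are distinct.* For $s>0$, the Sherman–Morrison formula shows that $N(s)$ is a nonzero multiple of $(I_n+uM_\star)^{-1}\mathbf 1_n$, where

$$u=\frac{s^2}{\phi(\sigma_1+\sigma_2)s+\alpha_2+\kappa}.$$

If $N_i=N_j$, expansion at $u=0$ shows that entries $i$ and $j$ of every $M_\star^k\mathbf 1_n$ agree. Hence $i=j$.

*Step 2: The slip functionals are independent.* For $y\in C_c^\infty(\mathbb R)$, define

$$x^y:=N(\partial)y,\qquad Q_i(y):=\ell_0\int|\dot x_i^y|\,x_i^y\,dt.$$

Suppose that $\sum_j\beta_jQ_j$ vanishes on $C_c^\infty(0,1)$ and that $I:=\{j:\beta_j\ne0\}$ is nonempty. Choose $i\in I$ for which $m:=\deg N_i$ is largest. By (11), all $N_j$ have the same nonzero constant term. Together with Step 1 and the choice of $i$, this shows that $N_i$ divides no $N_j$ with $j\in I\setminus\{i\}$.

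If $m\ge1$, let $f$ solve $N_i(\partial)f=0$ with $f^{(m-1)}(0)=1$ and all lower derivatives zero at $0$. No nonzero polynomial of degree $k<m$ annihilates $f$: differentiating the resulting equation $m-1-k$ times at $0$ would make its leading coefficient vanish. Hence only multiples of $N_i$ annihilate $f$. If $m=0$, then $I=\{i\}$, and we take $f=0$.

The analytic functions $N_j(\partial)f$, $j\in I\setminus\{i\}$, are thus nonzero. Choose a nondegenerate compact interval $J\subset(0,1)$ on which none of them vanishes. Choose $y\in C_c^\infty(0,1)$ with $\dot y=f$ on $J$. Then $x_i^y$ is constant on $J$. Since $N_i(0)\ne0$, the constant of integration can be selected so that $x_i^y=1$ there.

Now replace $y$ by $y+\varepsilon\eta$, where $\eta\ne0$ is smooth and supported in the interior of $J$. For $j\in I\setminus\{i\}$ and small $\varepsilon$, the velocity of joint $j$ keeps its sign on $J$. The contribution of $J$ to $Q_j$ is then the boundary term $\pm\frac{\ell_0}2[(x_j^y)^2]$, so $Q_j$ does not change. In contrast,

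$$Q_i(y+\varepsilon\eta)-Q_i(y)=\ell_0|\varepsilon|\int_J|N_i(\partial)\dot\eta|\,dt+O(\varepsilon^2).$$

The integral is positive, since a nontrivial homogeneous linear ODE with constant coefficients has no nonzero compactly supported solution. This forces $\beta_i=0$, a contradiction.

*Step 3: Construction of the pulses.* By Step 2, the values of $Q:=\operatorname{col}(Q_1,\dots,Q_n)$ on $C_c^\infty(0,1)$ span $\mathbb R^n$. Using translation invariance, choose $y_j\in C_c^\infty(j-1,j)$ such that $\mathcal Q:=[Q(y_1),\dots,Q(y_n)]$ is invertible. Define

$$s:=\mathcal Q^{-1}b,\qquad y_b:=\sum_{j=1}^n\operatorname{sign}(s_j)|s_j|^{1/2}y_j,\qquad w_b:=P(\partial)y_b.\tag{21}$$

The supports are disjoint and $Q(cy)=c|c|Q(y)$, so $Q(y_b)=b$. The bound on $w_b$ and its continuity follow from (21).

*Step 4: The nonlinear response.* Put $x^b:=N(\partial)y_b$. By (11), the function $\chi^b:=\operatorname{col}(x^b,M_\star\dot x^b,x^b)$ solves $\dot\chi^b=F\chi^b+G_0\mathbf 1_nw_b$. It vanishes at $t=0$ and $t=n$.

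Lemma 1 gives $|\chi|^2\le Cr$ on $[0,n]$. Variation of constants in (8) then gives $|\chi-\chi^b|\le Cr$, which proves the first part of (20).

Consequently, $v=\dot x^b+O(r)$ and $z=x^b+O(r)$, while $x^b,\dot x^b=O(r^{1/2})$. By (4), uniformly on $[0,n]$,

$$\dot\zeta_i=\ell_0|\dot x_i^b|x_i^b+o(r).$$

Integration proves the second part. ∎

## IV. Feedback Control

### A. Definitions and Preliminaries

The stiffness in [1] is defined through a shifted equilibrium and computed by linearization. For time-varying feedback, these two notions must be distinguished.

**Definition 2** (*Stiffness*). Let the closed loop rest at $\chi=0$ until a constant load is applied at an arbitrary time $t_s\ge0$.

- The *small-signal stiffness* is $K$ if $x(t_s+t)=X(t)\tau_{\tt ext}+o(|\tau_{\tt ext}|)$ for each fixed $t$, where $X(t)\to K^{-1}$ as $t\to\infty$.
- The *static stiffness* is $K$ if, for all small loads, the state converges to a rest state of the loaded closed loop with $\bar x=K^{-1}\tau_{\tt ext}+o(|\tau_{\tt ext}|)$.

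The controller is updated at the times $kT$, $k=0,1,\dots$, and the subscript $k$ denotes sampled values. Its other parameters are two thresholds $\delta,r_0\ge0$ and a continuous function $\epsilon$ satisfying

$$0<\epsilon(r)\le\Big(\frac{c_1}{4c_3\Gamma(r)}\Big)^{3/2}.\tag{22}$$

Define the dither amplitude and the hold set by

$$a(x):=\epsilon(|x|)\min\{1,|x|^2\},\qquad \mathcal E_\delta:=\{\chi:|\chi|\le\delta,\ |x-z|\le\delta|x|\}.$$

For $0\le t<T$, apply (5) with

$$\nu(kT+t)=\begin{cases}
0,&\chi_k\in\mathcal E_\delta&\text{(hold)},\\
w_{-x_k}(t),&\chi_k\notin\mathcal E_\delta,\ |x_k|<r_0&\text{(ratchet)},\\
a(x_k)d(t),&\text{otherwise}&\text{(relax)}.
\end{cases}\tag{23}$$

The choice $r_0=0$ disables ratcheting. With $\delta=0$ the hold test is unnecessary, since the other modes also give $\nu=0$ at the origin. The controller then uses only $q$ and $v$, and only $q$ if $k_{\tt D}=0$. Switching occurs only at sampling times, so solutions are unique.

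### B. Regulation of Configuration and Stiffness

The main result is the following.

**Proposition 4.** *Consider (1) under Assumption 1. Fix $\theta_\star\in\mathbb R$, $\gamma,k_{\tt D}\ge0$ and $\epsilon$ as in (22). There are $T_0\ge n$ and $\bar\delta,\bar r>0$ with the following property. Take $T\ge T_0$, $\delta\in[0,\bar\delta]$ and $r_0\in[0,\bar r]$, with $r_0=0$ if $M_\star$ is not separating. Then the feedback (5), (23) guarantees:*

- *(a) (Global regulation) Without load, $\chi=0$ is GAS in $\mathbb R^{3n}$, and convergence is uniform on bounded sets of initial states.*
- *(b) (Exponential convergence) If $r_0>0$, there is $\lambda>0$ such that, for every $R$ and some $L_R$, all unloaded solutions with $|\chi(0)|\le R$ satisfy*

$$|\chi(t)|\le L_R|\chi(0)|^{1/2}e^{-\lambda t},\qquad t\ge0.\tag{24}$$

- *(c) (Adjustable stiffness) If $r_0=0$ or $\delta>0$, the small-signal stiffness is*

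$$K=\gamma\mathbf 1_{n\times n}+(\alpha_2+\sigma_0\phi)I_n.$$

*If $\delta>0$, the static stiffness is also $K$, and $\bar x=K^{-1}\tau_{\tt ext}+O(|\tau_{\tt ext}|^2)$.*

*Proof.* We first show that, without load, every mode decreases the sampled value of $V$. Steps 2 and 3 are needed only when $r_0>0$.

*Step 1: Relaxation.* Write $a=a(x_k)$. Since $\epsilon\le1$,

$$a^2\le\epsilon(|x_k|)^{2/3}\min\{a|x_k|^2,a^{4/3}\}.$$

By (19) and (22),

$$V_{k+1}-V_k\le-\frac{c_1}{4\Gamma(|x_k|)}\big[W(\chi_k)+\min\{a|x_k|^2,a^{4/3}\}\big].\tag{25}$$

The right side is continuous in $\chi_k$ and vanishes only at the origin.

*Step 2: Ratcheting near the origin.* Completing the square gives

$$H=\tfrac12p^\top M^{-1}p+\tfrac12\xi_1^\top K\xi_1+\tfrac\kappa2\zeta^\top(I_n-\kappa K^{-1})\zeta\le C|\xi|^2+\tfrac{\vartheta\kappa}2|\zeta|^2,\tag{26}$$

where $\vartheta:=(\alpha_2+n\gamma)/(\alpha_2+n\gamma+\kappa)<1$.

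Apply Proposition 3 with $b=-x_k$, and then Lemma 2 for the rest of the period. Since $\zeta_k-x_k=-z_k$, we obtain, uniformly in $T\ge n$,

$$\zeta_{k+1}=-z_k+o(|\chi_k|),\qquad |\xi_{k+1}|\le Ce^{-\lambda_0(T-n)}|\chi_k|.$$

Near the origin $V=H$, and $\frac\kappa2|z_k|^2\le V_k$. Thus (26) gives

$$V_{k+1}\le\big[\vartheta+Ce^{-2\lambda_0(T-n)}+o(1)\big]V_k.$$

Put $\bar\vartheta:=(1+\vartheta)/2$. We can choose $T_0$ and $\varrho>0$ so that, whenever $|\chi_k|\le\varrho$, this mode yields

$$V_{k+1}\le\bar\vartheta V_k.\tag{27}$$

*Step 3: Ratcheting with a large momentum or bristle deflection.* Suppose that $|x_k|<\bar r\le1$ but $|\chi_k|>\varrho$. We have

$$|\chi|^2\le C\big(|x|^2+|p|^2+|Ax+\kappa z|^2\big).$$

Hence there is $W_0>0$ such that $W(\chi_k)\ge W_0$ for all sufficiently small $\bar r$. Since $\nu^2\le C\bar r$ and the pulse lasts at most $n$ time units, Proposition 2(a) and (12) give

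$$V_{k+1}-V_k\le-\frac{c_1W_0}{\Gamma(1)}+C\bar r\le-\frac{c_1W_0}{2\Gamma(1)},\tag{28}$$

after a further reduction of $\bar r$.

*Step 4: Holding.* For $\chi_k\in\mathcal E_\delta$ and small $\delta$, Lemma 2 gives

$$|\zeta_{k+1}|\le C\delta|\chi_k|,\qquad |\xi_{k+1}|\le Ce^{-\lambda_0T}|\chi_k|.$$

Thus $V_{k+1}\le C(\delta^2+e^{-2\lambda_0T})V_k$. For small $\bar\delta$ and large $T_0$, this mode also satisfies (27).

*Step 5: Proof of (a) and (b).* By (25), (27) and (28), there is a continuous positive definite function $\omega$ such that

$$V_{k+1}\le V_k-\omega(\chi_k)$$

in all modes. This function has a positive minimum on each nonempty set $\{V_-\le V\le V_+\}$ with $V_->0$. Therefore $V_k$ decreases to zero, uniformly on bounded sets of initial states.

In every mode, $\nu^2\le C|x_k|$, and $\nu$ acts for at most $n$ time units. Hence (12) gives

$$|\chi(t)|^2\le C(|\chi_k|^2+|\chi_k|),\qquad kT\le t\le(k+1)T.\tag{29}$$

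This proves (a).

If $r_0>0$, choose $V_*>0$ such that $V\le V_*$ implies $|\chi|<\min\{r_0,\varrho\}$. From $|\chi(0)|\le R$, the samples enter this sublevel set within some number $k_R$ of steps, and they obey (27) afterwards. Consequently $V_k\le\bar\vartheta^{\,k-k_R}V_0$ for all $k$. Substitution in (29) proves (24) with $\lambda=\ln(1/\bar\vartheta)/(4T)$.

*Step 6: Static stiffness.* Let $\delta>0$, and measure time from the application of the load. Consider the response with $\nu\equiv0$ and $\chi(0)=0$. We show that it stays in $\mathcal E_\delta$.

For small loads, Lemma 2 gives

$$|\chi|\le C|\tau_{\tt ext}|,\quad |\zeta|\le C|\tau_{\tt ext}|^2,\quad |x-K^{-1}\tau_{\tt ext}|\le C|\tau_{\tt ext}|\big(e^{-\lambda_0t}+|\tau_{\tt ext}|\big).\tag{30}$$

Hence there is $t_*$, independent of the small load, such that $|x(t)|\ge|\tau_{\tt ext}|/C$ for $t\ge t_*$. At these times $|\zeta|\le C|\tau_{\tt ext}||x|$.

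For earlier times we use energy. Since $\Delta=0$ along this response, the calculation in Lemma 1 gives $\dot H\le-c_1|v|^2+\tau_{\tt ext}^\top v$. It follows that

$$c_1\int_0^t|v|^2\le|\tau_{\tt ext}||x(t)|.$$

Also, $\partial|z_i|\le|v_i|$ and $z(0)=0$. By (7),

$$|\zeta(t)|\le C\Big(\int_0^t|v|\Big)^2\le Ct|\tau_{\tt ext}||x(t)|.$$

Thus $|\zeta|\le C|\tau_{\tt ext}||x|$ at all times, and the response lies in $\mathcal E_\delta$ for small loads. The controller therefore holds at every sample, so this response is the closed-loop solution. Its limit belongs to the closed set $\mathcal E_\delta$ and is a closed-loop rest state. The formula for $\bar x$ follows from (30).

*Step 7: Small-signal stiffness.* If $\delta>0$, Step 6 gives $\nu=0$. If $r_0=0$, then $|\nu|\le|x_k|^2$. In either case, on a fixed time interval, (8) shows that $m(t):=\sup_{s\le t}|\chi(s)|$ satisfies

$$m\le C(|\tau_{\tt ext}|+m^2)$$

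while $m\le1$. Here $C$ depends on the interval. Since $m$ is continuous and starts at zero, $m=O(|\tau_{\tt ext}|)$.

The solution therefore differs from that of $\dot\chi=F\chi+G_0\tau_{\tt ext}$ by $O(|\tau_{\tt ext}|^2)$. For this linear response, $\zeta\equiv0$ and $\xi\to0$, so $x\to K^{-1}\tau_{\tt ext}$. ∎

### C. Discussions

*1) Sharpness.* The next result applies to all tension inputs, including open-loop inputs computed from the full initial state. Together with Proposition 4(b), it shows that (24) is achievable exactly when $M_\star$ is separating.

**Proposition 5.** *Under Assumption 1, suppose that every sufficiently small initial state admits a locally integrable tension input for which the unloaded solution satisfies*

$$|\chi(t)|\le\beta(|\chi(0)|)e^{-\lambda t},$$

*where $\lambda>0$ and the function $\beta$ are fixed.*

- *(a) If $\beta(r)=Lr^\mu$ with $\mu>1/3$, then $\mu\le1/2$ and $M_\star$ is separating.*
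- *(b) If $n\ge2$ and $M$ is a constant multiple of $I_n$, then $\beta(r)$ cannot tend to zero with $r$.*

*Proof.* Every input has the form (5) for some $\nu$. Take $x_i(0)=r$ for one index $i$, with all other components of $\chi(0)$ zero. Then $\zeta_i(0)=r$, while $\zeta(t)\to0$. Constants may now depend on $L$ and $\lambda$.

(a) Since $|\dot\zeta|\le C|\chi|^2$, integration gives $r\le Cr^{2\mu}$. Letting $r\to0$ yields $\mu\le1/2$.

Suppose that rows $i$ and $j\ne i$ of $\mathcal C$ agree. The space $\mathcal S:=\operatorname{im}\mathcal C$ contains $\mathbf 1_n$. By the Cayley–Hamilton theorem it is invariant under $M_\star$, and thus also under $M_\star^{-1}$, $A$ and $B$. Hence $\mathcal S^3$ is $F$-invariant and contains $G_0\mathbf 1_n$.

In the variation-of-constants formula for (8), the input term therefore belongs to $\mathcal S^3$. Boundedness of $e^{Ft}$ gives

$$\operatorname{dist}(\chi(t),\mathcal S^3)\le C\Big(r+\int_0^\infty|\chi|^2\Big)\le Cr^{2\mu}.$$

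Entries $i$ and $j$ agree on $\mathcal S$, and $v=M_\star^{-1}p+O(|\chi|^2)$. Thus $|v_i-v_j|+|z_i-z_j|\le Cr^{2\mu}$. Since $\ell$ is Lipschitz,

$$|\dot\zeta_i-\dot\zeta_j|\le C|\chi|\big(|v_i-v_j|+|z_i-z_j|\big).\tag{31}$$

Integration gives $r\le Cr^{3\mu}$, contradicting $\mu>1/3$.

(b) Suppose that $\beta(r)\to0$. Fix $j\ne i$ and put $\chi_{\tt d}:=\operatorname{col}(x_i-x_j,p_i-p_j,z_i-z_j)$. The input cancels in these differences, and (31) gives

$$\dot\chi_{\tt d}=F_{\tt d}\chi_{\tt d}+O(|\chi||\chi_{\tt d}|).$$

Here $F_{\tt d}$ is the matrix $F$ for one joint with $\gamma=k_{\tt D}=0$, so $e^{F_{\tt d}t}$ is bounded. Gronwall's inequality gives $|\chi_{\tt d}|\le Cr$. Integrating (31) now yields $r\le Cr\beta(r)$, a contradiction. ∎

*2) Unknown inertia and friction.* The bound (22) depends on the plant. If only convergence is required, a fixed signal suffices.

**Proposition 6.** *Under Assumption 1, apply (5) with $\nu(k+t)=a_kd(t)$ for $0\le t<1$, where $a_k=(k+1)^{-2/3}$. Then every unloaded solution satisfies $\chi(t)\to0$.*

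*Proof.* Since $\sum a_k^2<\infty$, Lemma 1 shows that the state is bounded. Summing (19) with $T=1$ gives

$$\sum_k\big[W(\chi_k)+\min\{a_k|x_k|^2,a_k^{4/3}\}\big]<\infty.$$

Thus $W(\chi_k)\to0$. Since $a_k\to0$ and $\sum a_k^{4/3}=\infty$, we also have $\liminf|x_k|=0$. Hence $V_k\to0$ along a subsequence. The conclusion follows from $V(t)\le V_k+c_2\sum_{j\ge k}a_j^2$ for $t\ge k$. ∎

*3) Nonhomogeneous shapes.* Without friction, the unloaded robot can rest only at homogeneous configurations. Ratcheting makes an open set of shapes attainable.

**Proposition 7.** *Under Assumption 1, let $M_\star$ be separating. There is a neighborhood $\mathcal U\subset\mathbb R^n$ of $q_\star$ with the following property. For every $\bar q\in\mathcal U$ and every initial state, some bounded, compactly supported $\nu$ gives $q(t)\to\bar q$ and $p(t)\to0$ in the unloaded system.*

*Proof.* Fix a small $\varepsilon>0$. By Proposition 4(a), we can first reach a state with $|\chi|\le\varepsilon/8$, and hence $|\zeta|\le\varepsilon/4$. From this state apply $w_b$ with $|b|\le\varepsilon$, followed by $\nu=0$.

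By Lemma 2, the slip converges to a limit $E(b)$ uniformly in $b$, so $E$ is continuous. Equations (13) and (20) give $|E(b)-b|\le\varepsilon/2$ for sufficiently small $\varepsilon$, independently of the state reached.

For $|\bar\zeta|\le\varepsilon/2$, the map $b\mapsto\bar\zeta+b-E(b)$ sends the closed ball of radius $\varepsilon$ into itself. Brouwer's theorem gives $b$ with $E(b)=\bar\zeta$. Since $\xi\to0$, we obtain $x\to\kappa K^{-1}\bar\zeta$ and $p\to0$. These limits fill a neighborhood of $x=0$. ∎

This maneuver depends on the exact model and the full state. It does not make $\bar q$ asymptotically stable.

*4) Measurements and model knowledge.*

**Remark 2.** The hold test is the only use of $z$ in (23). By Proposition 1(c), joint measurements alone cannot give both the static stiffness and convergence from all plant and controller states.

They do give both to any prescribed accuracy. Use $\delta=0$, and switch $\nu$ off at a time when $|\chi|\le\varepsilon$. If $r_0>0$, a time $O(\log(1/\varepsilon))$ suffices on any bounded set of initial states. By Lemma 2, the robot settles within $C\varepsilon$ of the target. A small load applied at that rest state has $|\xi(0)|\le C|\tau_{\tt ext}|$, so (13) gives the final deflection

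$$K^{-1}\tau_{\tt ext}+O\big((\varepsilon+|\tau_{\tt ext}|)|\tau_{\tt ext}|\big).$$

**Remark 3.** Like the law in [1], the inner loop (5) requires $g$, $\alpha_1$ and $\alpha_2$. The pulses (21) also require $M_\star$, $B$, $K$ and $\ell_0$. We do not claim that (24) persists under errors in these quantities.

## V. Application to the Rigid-Link Robot

We now check Definition 1 for a planar serial chain of the kind described in [2]. Link $k$ has positive length, a mass $m_k>0$ at its midpoint $\mathbf c_k$, and a rotational inertia $J_k\ge0$. Its proximal joint is at $\mathbf o_k$, and $q$ consists of the relative joint angles. The inertia matrix is

$$M_{ij}(q)=\sum_{k\ge\max\{i,j\}}\big[m_k(\mathbf c_k-\mathbf o_i)^\top(\mathbf c_k-\mathbf o_j)+J_k\big].\tag{32}$$

It is smooth, periodic and positive definite, and hence satisfies Assumption 1(a).

**Proposition 8.** *For (32), the matrix $M(\theta_\star\mathbf 1_n)$ is separating whenever $(n-1)|\theta_\star|\le\pi/2$. It is also separating for all but finitely many $\theta_\star\in[-\pi,\pi]$.*

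*Proof.* Let $S_i:=(M_\star\mathbf 1_n)_i$. From (32),

$$S_i-S_{i+1}=\sum_{j\le i}\big[m_i(\mathbf c_i-\mathbf o_i)^\top(\mathbf c_i-\mathbf o_j)+J_i\big]+\sum_{k>i}\sum_{j\le k}m_k(\mathbf o_{i+1}-\mathbf o_i)^\top(\mathbf c_k-\mathbf o_j).$$

Each vector here is a nonnegative combination of unit link directions. The directions of links $j$ and $k$ have inner product $\cos((j-k)\theta_\star)$, which is nonnegative in the stated range. Therefore

$$S_i-S_{i+1}\ge m_i|\mathbf c_i-\mathbf o_i|^2>0,$$

and the row sums are distinct.

For $i\ne j$, the difference $S_i-S_j$ is a trigonometric polynomial in $\theta_\star$ that is nonzero at $0$. It thus has finitely many zeros in $[-\pi,\pi]$. ∎

For $n=6$, the explicit range is $|\theta_\star|\le18$ deg. It contains the closed-loop set points of 5, 8, 10 and 15 deg used in [1]. Proposition 4(b) therefore applies to the chain (32) at each of them, for every constant pressure satisfying Assumption 1.

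## VI. Concluding Remarks

In the LuGre model of an LJ-based continuum robot, energy shaping alone leaves a continuum of locked shapes. A periodic correction through the same tendon input makes each homogeneous target GAS. For a separating inertia, model-based pulses give exponential convergence with the optimal overshoot exponent. A binary test involving the bristle state preserves the exact static stiffness.

These results are theoretical and have not been tested on hardware. They rely on the presliding drift of the LuGre model, which elastoplastic friction models are designed to suppress [15]. Measuring this drift in a jamming sheath, and making the pulses robust to model errors, are the next steps toward an implementation.
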